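# On the Identifiability of Gradient Distributions from Adaptive Updates

Claude

*Autonomous unpublished manuscript*

## Abstract

Histograms of the Adam update are used to diagnose gradient noise. This presupposes that different gradient distributions produce different histograms. We study this inverse problem for gradients that are i.i.d. in time, where recovery is possible at best up to scale. For Adam with any momentum and all but countably many values of the averaging parameter, the update distributions identify every moment-determinate gradient law without an atom at zero, among all laws with finite moments. For RMSProp and AdaGrad, any two steps after the first identify every law with exponential tails, among all laws. Under simple averaging with any momentum, three moments of the update, followed over time, identify every law with no assumption on it. In contrast, no finite set of steps identifies all laws.

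## 1 Introduction

An adaptive optimizer divides the gradient by a running estimate of its size, which changes its distribution drastically. Zhang and Liu (2021) computed the distribution of the resulting update for centered Gaussian gradients, simple averaging and no momentum. They then reasoned in the opposite direction. They took a measured histogram that fits their formula as evidence of Gaussian noise, and used simulations to attribute other histograms to skewness, heavy tails or a changing variance.

This reasoning needs a uniqueness theorem, and uniqueness can fail. Without momentum, a Gaussian gradient $g$ and its reciprocal $1/g$, which has no mean, give the same histogram at step 2. Waiting longer does not obviously help. Under exponential averaging, or with very heavy tails, the denominator remains random forever, and its law is as unknown as that of the gradient.

We prove uniqueness theorems for general gradient laws.

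1. For Adam, with momentum and exponential averaging, the update distributions determine all moments of the gradient up to scale, outside a countable set of averaging parameters (Theorem 1). For centered Gaussian gradients, the default hyperparameters are not exceptional (Corollary 1).
2. Without momentum there are no exceptional parameters, any two steps after the first suffice, and nothing is assumed about the competing law (Theorem 2). The Gaussian case is a converse to the theorem of Zhang and Liu.
3. Under simple averaging, every law is identified, however heavy its tails (Theorem 3). Infinitely many steps are needed for this (Proposition 1).
4. We also treat finitely supported gradients, a drifting variance, heavy tails under exponential averaging, and histograms pooled over unlike coordinates (Section 5).

## 2 Related works

**Adaptive gradient methods.** With the numerical stabilizer set to zero, one coordinate of Adam (Kingma and Ba, 2015) starts from $m_0=n_0=0$ and follows
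$$
m_t=\mu m_{t-1}+(1-\mu)g_t,\qquad n_t=\beta n_{t-1}+(1-\beta)g_t^2,\qquad
\Delta\theta_t=-\frac{m_t/(1-\mu^t)}{\sqrt{n_t/(1-\beta^t)}} .
$$
Up to deterministic factors, $\mu=0$ is RMSProp (Tieleman and Hinton, 2012). The limit $\beta=1$ is simple averaging. With $\mu=0$ it is AdaGrad (Duchi et al., 2011), the case solved by Zhang and Liu (2021). Molybog et al. (2023) used update histograms to diagnose instabilities of large language models. Both studies start from a model of the gradient and derive a histogram. We know of no earlier identifiability theorem for Adam or RMSProp.

**Recovering a law from scale-free statistics.** The *joint* law of the ratios of a sample often determines the parent law up to scale (Kovalenko, 1960; Kotlarski, 1967; Zinger and Kagan, 1976). A single ratio does not (Mauldon, 1956; Laha, 1958). Histograms give only one-dimensional marginals, so the positive results do not apply.

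The closest result on marginals is that of Bondesson (1983): among laws with all moments, only the centered normal gives Student's statistic its usual distribution at every sample size. The case $\mu=\beta=1$ of Theorem 3 identifies every parent law, without moment assumptions. Limit theorems for self-normalized sums (Giné et al., 1997; Chistyakov and Götze, 2004; Wang and Zhou, 2026) characterize domains of attraction, which contain many different laws. The accounts of Mauldon, Laha, Kovalenko and Bondesson are from memory, and no proof below depends on them.

**Borrowed tools.** Writing moments of ratios as integrals of Laplace transforms is standard (Fuchs et al., 2002; Zou et al., 2025). The second-moment formula in Section 4.3 is essentially that of Jonsson (2010). For Gaussian gradients and $\beta=1$, our identity (7) reduces to a fixed-point equation of the kind studied by Durrett and Liggett (1983) and Pitman and Ross (2012). Proposition 1 uses Kovalenko's idea of a characteristic function with widely separated support.

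## 3 Notation and Preliminaries

Let $g,g_0,g_1,\dots$ be i.i.d. with law $\nu$. Throughout, the point mass at zero is excluded. Numbering the gradients from the newest to the oldest, put
$$
M_t=\sum_{k<t}\mu^kg_k,\qquad V_t=\sum_{k<t}\beta^kg_k^2,\qquad U_t=\frac{M_t}{\sqrt{V_t}},
$$
with $0/0=0$. The update $\Delta\theta_t$ has the law of a known nonzero multiple of $U_t$, so we work with $U_t$.

Primes always refer to a competing law $\nu'$. The laws $\nu,\nu'$ **agree at step $t$** if $U_t$ and $U_t'$ have the same distribution. They have the **same shape** if $\nu'$ is the law of $cg$ for some $c>0$. Laws of the same shape agree at every step, so we may rescale $\nu'$ freely.

Recall that if $\mathbb Ee^{c|g|}<\infty$ for some $c>0$, then $\nu$ is determined by its moments, and so is the law of $g^2$ on $[0,\infty)$. We first show that a theorem using finitely many steps needs some hypothesis on $\nu$.

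**Proposition 1.** *For every $T$ there are two symmetric laws of different shapes that agree at steps $1,\dots,T$ for all $\mu$ and $\beta$.*

*Proof.* The density $h(x)=(1-\cos x)/(\pi x^2)$ has characteristic function $(1-|\xi|)_+$. Let $K=2T+2$ and
$$h_\pm(x)=h(x)\left(1+\tfrac12\cos Kx\pm\tfrac12\cos K^2x\right).$$
These are probability densities. Their characteristic functions $\chi_\pm$ consist of five disjoint bumps of half-width one, centered at $0,\pm K,\pm K^2$. They differ only in the sign of the two outer bumps. Since $\chi_+=\chi_-\neq0$ near zero but $\chi_+\ne\chi_-$, the densities are not translates of each other.

Let $\log|g|$ have density $h_\pm$, and give $g$ an independent fair sign. The joint characteristic function of the differences $\log|g_k|-\log|g_0|$ is $\prod_{k<T}\chi_\pm(\xi_k)$, where $\sum\xi_k=0$. Since $T(K+1)<K^2$, a nonzero product has as many $\xi_k$ near $K^2$ as near $-K^2$. It therefore does not depend on the choice of $\pm$. Hence neither does the law of $(g_0,\dots,g_{T-1})/|g_0|$, which determines $U_1,\dots,U_T$. $\square$

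### 3.1 The Transient of Exponential Averaging

Let $\mu,\beta\in(0,1)$, and let $\nu$ have all moments $\alpha_d=\mathbb Eg^d$ and no atom at zero. Write $(M,V)=(M_\infty,V_\infty)$. We will recover $\nu$ from the way $U_t$ approaches its stationary law. Define the formal power series
$$
\Lambda(a,b)=\sum_{i,j\ge0}\frac{\mathbb E[M^iV^j]}{i!\,j!}a^ib^j,\qquad
\Psi=\frac1\Lambda=\sum_{i,j\ge0}c_{ij}a^ib^j .
$$

**Lemma 1.** *Let $F(u,v)=u^nv^{-n/2}$ and $\vartheta=\max(\mu,\beta)$. For all integers $n,N\ge1$, as $t\to\infty$,*
$$
\mathbb EU_t^n=\sum_{i+j<N}c_{ij}\,(\mu^i\beta^j)^t\;\mathbb E\,\partial_u^i\partial_v^jF(M,V)+O(\vartheta^{(N-1)t}). \tag{1}
$$
*All the expectations are finite.*

*Proof.* Put $\eta=\vartheta^{1/(N+n/2)}$, and choose $c\in(0,1)$ with $\beta^c\ge\sqrt\eta$. If $V_t<\eta^t$, then $g_k^2<\eta^{t/2}$ for all $k\le ct$. Hence
$$\mathbb P(V_t<\eta^t)\le \mathbb P(g^2<\eta^{t/2})^{ct}. \tag{2}$$
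Because $\nu$ has no atom at zero, this decays faster than every exponential in $t$. As $V\ge V_t$, all negative moments of $V$ are finite. All positive moments of $|M|$ and $V$ are finite too.

Write $x=\mu^t$ and $y=\beta^t$. Then $(M,V)=(M_t,V_t)+(xM^*,yV^*)$, where $(M^*,V^*)$ is a copy of $(M,V)$ independent of $(M_t,V_t)$. Let
$$G=\sum_{i+j<N}c_{ij}x^iy^j\,\partial_u^i\partial_v^jF .$$
Expand the $(i,j)$ term of $G(M,V)$ about $(M_t,V_t)$ through order $N-1-i-j$, and average over $(M^*,V^*)$. Since $\Psi\Lambda=1$, the Taylor polynomials add up to $F(M_t,V_t)=U_t^n$. The remainders involve derivatives of $F$ of order $N$, at points with $v\ge V_t$ and $|u|\le|M_t|+|M^*|$. Therefore
$$
\big|\mathbb E[G(M,V)\mid M_t,V_t]-U_t^n\big|\le C\vartheta^{Nt}(1+|M_t|)^n\max(1,V_t^{-N-n/2}).
$$
Integrating this over $\{V_t\ge\eta^t\}$ gives $O(\vartheta^{(N-1)t})$.

The complementary event is negligible by (2). Indeed, $G(M,V)$ is bounded in $L^2$ uniformly in $t$, and $U_t^2\le\sum_{k<t}(\mu^2/\beta)^k$ grows at most exponentially. $\square$

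## 4 From the Update to the Gradient

### 4.1 Adam

Keep the assumptions of Section 3.1. Suppose that $\nu'$ has all moments and agrees with $\nu$ at every step. Since $U_1=\operatorname{sgn}g_0$, the law $\nu'$ has no atom at zero either.

Give $a$ weight one and $b$ weight two, and let $\Psi_d$ be the part of $\Psi$ of weight $d$. Let $S$ be the substitution $(a,b)\mapsto(\mu a,\beta b)$. For $d\ge1$ put
$$
H_d=\sum_{i+2j=d}\frac{a^ib^j}{i!\,j!},\qquad
v_d=(1-S)^{-1}H_d=\sum_{i+2j=d}\frac{a^ib^j}{i!\,j!\,(1-\mu^i\beta^j)} .
$$
The formal series of $\mathbb Ee^{ag+bg^2}$ is $L=1+\sum_{d\ge1}\alpha_dH_d$. Splitting off the newest gradient gives $\Lambda=L\cdot S\Lambda$, that is, $S\Psi=L\Psi$. In weight $d$ this reads
$$
\Psi_d=-\alpha_dv_d-(1-S)^{-1}P_d,\qquad P_d=\sum_{k=1}^{d-1}\alpha_kH_k\Psi_{d-k}. \tag{3}
$$
The polynomial $P_d$ depends on $\nu$ only through $\alpha_1,\dots,\alpha_{d-1}$.

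Let $s$ be the least odd integer with $\alpha_s\ne0$, with $s=\infty$ if there is none. We use three conditions, none of which involves $\nu'$.

- **(N0)** The numbers $\mu^i\beta^j$, $i,j\ge0$, are distinct.
- **(N1)** $\Psi_d$ and $v_d$ are linearly independent for every even $d\ge4$, for every odd $d>s$, and for $d=2$ if $s=1$.
- **(N2)** If $3\le s<\infty$, then $\Psi_{2s}$, $v_{2s}$ and $Q=(1-S)^{-1}(H_sv_s)$ are linearly independent.

**Lemma 2.** *For fixed $\nu$ and $\mu$, conditions (N0)–(N2) hold for all but countably many $\beta\in(0,1)$.*

*Proof.* This is clear for (N0). Each of the other countably many requirements follows from the nonvanishing of a minor, which is a rational function of $\beta$. It suffices to find, in each case, a minor that is not identically zero.

Let $\varepsilon=1-\beta\to0$. In $\log\Psi=-(1-S)^{-1}\log L$, the coefficient of $a^ib^j$ stays bounded if $i\ge1$ and is $O(1/\varepsilon)$ if $i=0$. The coefficient of $b$ is $-\alpha_2/\varepsilon$. Thus $\Psi(a,\varepsilon b)\to\Psi(a,0)e^{-\alpha_2b}$ coefficientwise, which means
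$$
\varepsilon^jc_{ij}\to c_{i0}\,(-\alpha_2)^j/j!. \tag{4}
$$
The $c_{i0}$ do not depend on $\beta$. Moreover $c_{00}=1$, and $c_{s0}=-\alpha_s/(s!(1-\mu^s))\neq0$ when $s<\infty$.

For (N1), divide each coefficient of $\Psi_d$ by the corresponding coefficient of $v_d$. At $a^d$ the quotient does not depend on $\beta$. By (4), the quotient is unbounded at $b^{d/2}$ for even $d\ge4$, and at $a^sb^{(d-s)/2}$ for odd $d>s$. If $d=2$ and $s=1$, then (3) shows that $\Psi_2+\alpha_2v_2$ is a nonzero multiple of $a^2$. This gives independence for every $\beta$.

For (N2), take the determinant of the coefficients of $b^s$, $a^{2s}$ and $a^{2s-2}b$. The three columns have the form
$$
\Psi_{2s}:\ \big(c_{0s},\,O(1),\,O(\varepsilon^{-1})\big),\qquad
v_{2s}:\ \big(O(\varepsilon^{-1}),\,O(1),\,O(1)\big),\qquad
Q:\ \big(0,\,O(1),\,O(1)\big).
$$
The determinant is $c_{0s}D(\beta)+O(\varepsilon^{-2})$, where $D$ is the minor of $v_{2s}$ and $Q$ on the last two monomials. Since $|c_{0s}|\asymp\varepsilon^{-s}$ and $s\ge3$, it is enough to show that $D(1)\ne0$.

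The operator $(1-S)^{-1}$ only rescales these two rows, so we may compare $H_{2s}$ with $H_sv_s$. The ratio of the $a^{2s-2}b$ coefficient to the $a^{2s}$ coefficient is $2s(2s-1)$ for $H_{2s}$. For $H_sv_s$ at $\beta=1$ it is
$$
s(s-1)\Big(1+\frac{1-\mu^s}{1-\mu^{s-2}}\Big)\le s(s-1)\Big(1+\frac s{s-2}\Big)\le4s(s-1)<2s(2s-1).\qquad\square
$$

Now assume (N0)–(N2). By (N0), the exponentials in (1) are distinct, so the sequence $(\mathbb EU_t^n)_t$ determines each of their coefficients. For given $(i,j)$, choose $n=i+2$ and put $d=i+2j$. Then
$$\partial_u^i\partial_v^jF=C_{ij}\,u^2v^{-1-d/2}$$
with a numerical constant $C_{ij}\ne0$. Hence $c_{ij}\rho_d=c_{ij}'\rho_d'$, where $\rho_d=\mathbb E[M^2V^{-1-d/2}]>0$. The unknown factor depends only on the weight, so
$$
\Psi_d'=\kappa_d\Psi_d\quad\text{for some }\kappa_d>0,\qquad d\ge1. \tag{5}
$$
It remains to eliminate the factors $\kappa_d$. Subtracting the two versions of (3) gives
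$$
(\kappa_d-1)\Psi_d=(\alpha_d-\alpha_d')v_d+(1-S)^{-1}(P_d-P_d'). \tag{6}
$$
In particular, for every $d$ listed in (N1), $P_d'=P_d$ implies $\alpha_d'=\alpha_d$.

*Case $s=1$.* In weight one, (5) gives $\alpha_1'=\kappa_1\alpha_1$. Rescale $\nu'$ so that $\alpha_1'=\alpha_1$. Then (6) and (N1) give $\alpha_d'=\alpha_d$ for all $d$ by induction.

*Case $s\ge3$.* Rescale so that $\alpha_2'=\alpha_2$. If $d$ is odd and all smaller odd moments of both laws vanish, then $P_d=P_d'=0$, and (5) gives $\alpha_d'=\kappa_d\alpha_d$. Thus $\alpha_d'=0$ for odd $d<s$. If $s<\infty$, we also get $\alpha_s'=\tau\alpha_s$ with $\tau>0$.

For even $d<2s$, every term of $P_d$ or $P_d'$ with odd $k$ vanishes, because $k<s$ or $d-k<s$. These polynomials therefore depend only on smaller even moments. By induction and (N1), all even moments of order below $2s$ agree. This finishes the argument if $s=\infty$.

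If $s<\infty$, the only term of $P_{2s}$ with odd $k$ is $\alpha_sH_s\Psi_s=-\alpha_s^2H_sv_s$. Equation (6) becomes
$$
(\kappa_{2s}-1)\Psi_{2s}=(\alpha_{2s}-\alpha_{2s}')v_{2s}+(\tau^2-1)\alpha_s^2\,Q .
$$
By (N2), $\tau=1$. All moments through order $s$ now agree, and (N1) continues the induction for every $d>s$. We have proved the following.

**Theorem 1.** *Let $\nu$ have all moments and no atom at zero, and let $\mu\in(0,1)$. Let $\beta\in(0,1)$ satisfy (N0)–(N2), which excludes at most countably many values. If $\nu'$ has all moments and agrees with $\nu$ at every step, then after rescaling it has the same moments as $\nu$. If $\nu$ is determined by its moments, the two laws have the same shape.*

The conditions can be checked in concrete cases.

**Corollary 1.** *For $(\mu,\beta)=(0.9,0.999)$, a law with all moments that agrees with $\mathcal N(0,1)$ at every step is a centered Gaussian.*

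*Proof.* The exponent of the prime $37$ in $(9/10)^i(999/1000)^j$ is $j$, so (N0) holds. Since $s=\infty$, only (N1) for $d=2n\ge4$ remains. Here $\log L=a^2/2+b+a^2b+O(b^2)$, so
$$
\Psi=\exp\Big(-\frac{a^2}{2(1-\mu^2)}\Big)\Big(1-\frac b{1-\beta}-\frac{a^2b}{1-\mu^2\beta}+O(b^2)\Big).
$$
If $\Psi_{2n}$ were a multiple of $v_{2n}$, comparing the coefficients of $a^{2n}$ and $a^{2n-2}b$ would give
$$
\frac{1-\mu^2}{1-\beta}-\frac{2(n-1)(1-\mu^2)^2}{1-\mu^2\beta}=(2n-1)\gamma_n,\qquad
\gamma_n=\frac{1-\mu^{2n}}{1-\mu^{2n-2}\beta}.
$$
The left side is $190-(0.37838\ldots)(n-1)$. It exceeds $160$ for $n\le80$ and is below $160$ for $n\ge81$. The sequence $\gamma_n$ decreases to $1$, with $\gamma_2<2$ and $\gamma_{30}<1.001$. So the right side is below $160$ for $2\le n\le80$ and above $160$ for $n\ge81$. $\square$

### 4.2 RMSProp and AdaGrad

Let $\mu=0$. The argument in this subsection is valid for every $\beta>0$. Write $X=g^2$. For a variable $Y\ge0$, put $\widehat Y(z)=\mathbb E[Y^z;Y>0]$.

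**Lemma 3.** *Suppose $\mathbb E|g|^\delta<\infty$ for some real $\delta\ne0$. Let $\nu'$ be arbitrary, and let $p,q\ge1$.*

*(i) If the laws agree at steps $p+1$ and $q+1$, then, with independent factors,*
$$
V_q'\,V_p\overset d=V_p'\,V_q. \tag{7}
$$
*(ii) If they agree at step $p+1$ and $X'\overset d=X$, then $\nu'=\nu$.*

*Proof.* We have $U_{p+1}\overset d=g/\sqrt{g^2+\beta V_p}$, with $g$ independent of $V_p$. On $\{0<|U_{p+1}|<1\}$, the update reveals $\operatorname{sgn}g$ and $V_p/X$. For imaginary $z$, its law therefore determines
$$
\widehat X(-z)\,\widehat V_p(z)\qquad\text{and}\qquad\mathbb E[\operatorname{sgn}(g)X^{-z};X>0]\,\widehat V_p(z).
$$
The functions $\widehat X$ and $\widehat V_p$ are analytic in a strip on one side of the imaginary axis, continuous up to that axis, and nonzero at $0$. By the reflection principle, they vanish on no interval of the axis. Their product above is thus nonzero on a dense set, and hence so is $\widehat{X'}(-z)$.

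Cross-multiplying the identities for $p$ and $q$ and cancelling $\widehat{X'}(-z)$ gives $\widehat{V_q'}\widehat V_p=\widehat{V_p'}\widehat V_q$. So the two laws in (7) agree on $(0,\infty)$, and then also at zero. For (ii), cancel $\widehat V_p$ in the signed transform. $\square$

Fix $1\le p<q$, let $\nu$ have all moments, and assume (7). We must first show that $\nu'$ has moments at all. For $f$ of polynomial growth with $f(0)=0$, define
$$
J[f]=\sum_{i<p}\mathbb Ef(\beta^iV_q)-\sum_{k<q}\mathbb Ef(\beta^kV_p).
$$
This functional vanishes on linear functions.

**Lemma 4.** *If $f$ is strictly convex on $[0,\infty)$, then $J[f]>0$.*

*Proof.* With $X$ independent of $V_{j-1}$ and $V_0=0$, put
$$
D(j,l)=\mathbb E\big[f(\beta^lX+\beta^{l+1}V_{j-1})-f(\beta^{l+1}V_{j-1})\big]
=\mathbb Ef(\beta^lV_j)-\mathbb Ef(\beta^{l+1}V_{j-1}).
$$
The first expression is strictly increasing in $j$, by strict convexity and $\mathbb P(X>0)>0$. Telescoping the second gives
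$$
J[f]=\sum_{i<p}\sum_{k<q}\big[D(q-k,i+k)-D(p-i,i+k)\big].
$$
On a diagonal $i+k=l$, the indices $q-k$ form a block of consecutive integers starting at $\max(1,q-l)$. The indices $p-i$ form a block of the same length starting at $\max(1,p-l)$. Every diagonal therefore contributes a nonnegative amount, and $l=0$ contributes $D(q,0)-D(p,0)>0$. $\square$

For $n\ge2$ let
$$
f_n(x)=(-1)^n\Big(e^{-x}-\sum_{j<n}\frac{(-x)^j}{j!}\Big),\qquad J_n(x)=J[v\mapsto f_n(xv)].
$$
Each $f_n$ is strictly convex, and $0\le f_n(x)\le\min(x^{n-1},x^n)$. Lemma 4 and dominated convergence give
$$
J_n(x)>0\quad(x>0),\qquad \lim_{x\to0}\frac{J_n(x)}{x^n}=\frac{J[v^n]}{n!}>0. \tag{8}
$$

*The mean of $X'$ is finite.* Let $u(\lambda)=1-\mathbb Ee^{-\lambda X'}$. Since $u$ is increasing and concave, $u(c\lambda)\le\max(1,c)u(\lambda)$. Consequently, uniformly in $\lambda>0$,
$$1-\mathbb Ee^{-\lambda V_q'}=\sum_{k<q}u(\beta^k\lambda)+O(u(\lambda)^2).$$
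Replace $\lambda$ by $\lambda V_p$ and take expectations. Do the same with $p$ and $q$ exchanged, and subtract using (7). Because $J$ annihilates linear functions, the result is
$$\mathbb EJ_2(\lambda X')=O(u(\lambda)^2).$$
Let $\pi_0=\nu\{0\}<1$. The function $J_2$ is continuous, and at infinity it tends to $q(1-\pi_0^p)-p(1-\pi_0^q)>0$. Together with (8), this gives $J_2(x)\ge c\min(1,x^2)$ for some $c>0$. Writing a dot for $d/d\lambda$, we obtain
$$
0\le u-\lambda\dot u=\mathbb E\big[1-(1+\lambda X')e^{-\lambda X'}\big]\le\mathbb E\min\big(1,(\lambda X')^2\big)\le Cu^2 .
$$
So the derivative of $\lambda/u(\lambda)$ lies in $[0,C]$. If $\mathbb EX'=\infty$, this function tends to $0$ at the origin. Then $\lambda/u\le C\lambda$, which contradicts $u(0+)=0$. Thus $\mathbb EX'<\infty$, and we rescale so that $\mathbb EX'=\mathbb EX$.

*All moments agree.* Let $n\ge2$, and suppose the moments of $X'$ and $X$ agree below order $n$. Put
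$$R(\lambda)=\mathbb Ef_n(\lambda X')=O(\lambda^{n-1}),\qquad T_q(\lambda)=\sum_{j<n}\frac{(-\lambda)^j}{j!}\mathbb EV_q^j .$$
Multiplying the expansions of the $q$ Laplace transforms gives
$$
\mathbb Ee^{-\lambda V_q'}=T_q(\lambda)+(-1)^n\sum_{k<q}R(\beta^k\lambda)+O(\lambda^n).
$$
This is uniform in $\lambda>0$. For $\lambda\le1$ the omitted terms are $O(\lambda^n+\lambda^{2n-2})$, and for $\lambda\ge1$ each of the other terms is $O(\lambda^{n-1})$.

Substitute and subtract as before. Since $\mathbb ET_q(\lambda V_p)=\mathbb ET_p(\lambda V_q)$, we get $\mathbb EJ_n(\lambda X')=O(\lambda^n)$. By (8) and Fatou's lemma, $\mathbb E(X')^n<\infty$.

Let $\delta=\mathbb E(X')^n-\mathbb EX^n$. Then $\mathbb E(V_q')^n=\mathbb EV_q^n+\delta\sum_{k<q}\beta^{kn}$, and similarly for $p$. Taking $n$th moments in (7) gives $\delta\,J[v^n]=0$, so $\delta=0$. This completes the induction, and Lemma 3(ii) recovers the signs.

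**Theorem 2.** *Let $\mu=0$ and $\beta>0$. Suppose that the law of $g^2$ has all moments and is determined by them on $[0,\infty)$, as holds when $\mathbb Ee^{c|g|}<\infty$ for some $c>0$. Then any law that agrees with $\nu$ at two steps $2\le t_1<t_2$ has the same shape as $\nu$.*

In particular, the Gaussian update distribution of Zhang and Liu (2021) occurs at two such steps only if the gradient is a centered Gaussian.

### 4.3 Simple Averaging with Arbitrary Tails

Let $\beta=1$ and $\mu\in[0,1]$, and let $\nu$ be arbitrary. The atom $\pi_0=1-\mathbb EU_1^2$ is known. For $\lambda>0$ define
$$\phi(\lambda)=\mathbb Ee^{-\lambda g^2},\qquad\psi(\lambda)=\mathbb E\,ge^{-\lambda g^2}.$$
Both functions are analytic. By uniqueness of Laplace transforms they determine $\nu$, and $\psi\equiv0$ exactly when $\nu$ is symmetric.

The function $\phi$ decreases bijectively onto $(\pi_0,1)$. We use its value $y=\phi(\lambda)$ as a coordinate and set
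$$
w(y)=-\lambda\dot\phi(\lambda)>0,\qquad r(y)=\frac{\sqrt\lambda\,\psi(\lambda)}{w(y)},
$$
with $w=r=0$ on $[0,\pi_0]$. Rescaling $g$ changes neither function. Conversely,
$$
\frac{d}{dy}\log\phi^{-1}(y)=-\frac1{w(y)} . \tag{9}
$$
So $w$ determines the law of $|g|$ up to scale, and the pair $(w,r)$ determines the shape of $\nu$.

Let $\omega_k=g_k/\sqrt{V_t}$. Apply the identity $v^{-\gamma}=\Gamma(\gamma)^{-1}\int_0^\infty\lambda^{\gamma-1}e^{-\lambda v}d\lambda$, and change variables using $|dy|=w\,d\lambda/\lambda$. This gives
$$
\begin{aligned}
\mathbb E\omega_0&=\frac1{\sqrt\pi}\int_0^1r\,y^{t-1}dy,&
\mathbb E\omega_0\omega_1&=\int_0^1wr^2y^{t-2}dy,\\
\mathbb E\omega_0^2\omega_1^2&=\int_0^1w\,y^{t-2}dy,&
\mathbb E\omega_0^2\omega_1^2\omega_2^2&=\frac12\int_0^1w^2y^{t-3}dy,
\end{aligned}\tag{10}
$$
whenever the indices are below $t$. The integrals converge absolutely because $|\omega_k|\le1$.

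Write $A_j=\sum_{k<t}\mu^{jk}$. The $\omega_k$ are exchangeable, and $\sum_k\omega_k^2=\mathbf 1\{V_t>0\}$. For $t\ge2$ it follows that
$$
\mathbb EU_t=\frac{A_1}{\sqrt\pi}\int_0^1r\,y^{t-1}dy,\qquad
\mathbb EU_t^2=A_2\frac{1-\pi_0^t}t+(A_1^2-A_2)\int_0^1wr^2y^{t-2}dy. \tag{11}
$$
If $\mu=0$ or $\nu$ is symmetric, then $\mathbb EU_t^4=A_4\mathbb E\omega_0^4+3(A_2^2-A_4)\mathbb E\omega_0^2\omega_1^2$. Using $\mathbb E\omega_0^4=\mathbb E\omega_0^2-(t-1)\mathbb E\omega_0^2\omega_1^2$, we get
$$
\mathbb EU_t^4=A_4\frac{1-\pi_0^t}t+\big(3A_2^2-(t+2)A_4\big)\int_0^1w\,y^{t-2}dy. \tag{12}
$$

An integrable function on $[0,1]$ is determined by its moments from any order onward. So the means in (11) determine $r$. There are now two cases.

- If $\mu>0$ and $r\not\equiv0$, then $A_1^2>A_2$, and the second moments determine $wr^2$. The zeros of $r$ in $(\pi_0,1)$ are isolated, so $w$ is determined.
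- Otherwise (12) applies. The coefficient of its integral tends to $-\infty$ if $\mu<1$ and equals $2t(t-1)$ if $\mu=1$. So the fourth moments determine $w$.

**Theorem 3.** *Let $\beta=1$ and $\mu\in[0,1]$. For every law $\nu$, the three sequences $\mathbb EU_t$, $\mathbb EU_t^2$ and $\mathbb EU_t^4$, $t\ge1$, determine the shape of $\nu$ among all laws.*

For $\mu=1$, $U_t$ is the self-normalized sum, which is equivalent to Student's statistic. The theorem also has a consequence for Adam that needs no moments.

**Corollary 2.** *Fix $\mu\in[0,1]$, $\beta_0\in(0,1)$ and any two laws of different shapes. There are only finitely many $\beta\in[\beta_0,1]$ for which they agree at every step.*

*Proof.* By Theorem 3, some difference $\mathbb EU_t^n-\mathbb E(U_t')^n$ is nonzero at $\beta=1$. In the sector $|\arg\beta|<\pi/(3t)$ we have $\operatorname{Re}V_t(\beta)\ge V_t(|\beta|)/2$. Thus $U_t$ is analytic in $\beta$ there and locally bounded by a deterministic constant. The difference is therefore analytic, and has finitely many zeros in $[\beta_0,1]$. $\square$

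## 5 What can be read from the distribution of the update?

Throughout this section, $\mu=0$ and $\beta\in(0,1]$.

### 5.1 When is one histogram enough?

At fixed parameters, a minibatch gradient from a finite dataset takes finitely many values.

**Proposition 2.** *If $\nu$ has finite support not containing zero, any law that agrees with it at a single step $t\ge3$ has the same shape.*

*Proof.* Let $p=t-1\ge2$ and $B=\sum_{k<p}\beta^k$. The law $\nu'$ has no atom at zero, and $X/V_p\overset d=X'/V_p'$, with independent numerators and denominators. Hence $X'$ also has finite support.

Rescale both $X$ and $X'$ to have minimum $1$. If $K$ is the maximum of $X$, the largest value of the ratio is $K/B$, so $K$ is also the maximum of $X'$. If $K=1$, then $X'\overset d=X$. Otherwise let $P_1,P_K$ be the masses of $X$ at $1$ and $K$. The two extreme values of the ratio have probabilities $P_KP_1^p$ and $P_1P_K^p$. Since $p\ge2$, these determine $P_1$ and $P_K$.

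The difference $\sigma$ of the laws of $X$ and $X'$ is therefore supported in $(1,K)$. Suppose it is nonzero, with smallest atom $y$ and largest atom $x$. Put $\gamma=\beta^{p-1}/B<1$. Replacing one summand at a time shows that the difference $\Sigma$ of the laws of $V_p$ and $V_p'$ has extreme atoms
$$B\big(1+\gamma(y-1)\big)\qquad\text{and}\qquad B\big(K-\gamma(K-x)\big).$$
When $\beta=1$, the $p$ contributions to each of these atoms are equal, so they do not cancel.

The images of $\sigma\otimes\operatorname{law}(V_p)$ and $\operatorname{law}(X')\otimes\Sigma$ under division sum to zero. Matching their largest atoms, and then their smallest atoms, gives
$$
\frac Kx=1+\gamma(y-1)<y,\qquad \frac1y=1-\gamma\Big(1-\frac xK\Big)>\frac xK .
$$
These inequalities contradict each other. So $X'\overset d=X$, and Lemma 3(ii) applies. $\square$

### 5.2 Can a drifting variance imitate a different shape?

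Zhang and Liu (2021) attribute some anomalies to a changing variance and others to the shape of the noise. These two causes can be separated. Let the gradient at time $t$ be $\sigma_t\xi_t$, with unknown constants $\sigma_t>0$ and i.i.d. $\xi_t\sim\nu$.

**Proposition 3.** *Let $\nu$ be as in Theorem 2, and let $\nu'$ have finite variance. If the models $(\sigma_t,\nu)$ and $(\sigma_t',\nu')$ agree at steps $2,\dots,T$, where $T\ge3$, then the laws have the same shape and $\sigma_t'/\sigma_t$ is constant for $t\le T$.*

*Proof.* With $X_t=\xi_t^2$, step $t$ reveals the law on $(0,\infty)$ of
$$R_t=\frac{\sum_{k=1}^{t-1}\beta^{t-k}\sigma_k^2X_k}{\sigma_t^2X_t}.$$
The law of $\log R_2$ is symmetric about $\log\gamma$, where $\gamma=\beta\sigma_1^2/\sigma_2^2$. Hence $\gamma'=\gamma$.

Next, $R_3=\eta(X_2+\gamma X_1)/X_3$ with $\eta=\beta\sigma_2^2/\sigma_3^2$. Define $V_p$ using $\gamma$ in place of $\beta$. The proof of Lemma 3 gives $\eta'V_2'V_1\overset d=\eta V_1'V_2$, and taking means gives $\eta'=\eta$. Theorem 2, with parameter $\gamma$, now identifies the shape.

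Finally, suppose the two schedules are proportional before time $t$. Then $R_t'$ is distributed as a multiple of $R_t$. A nonzero finite measure on $(0,\infty)$ is invariant under no nontrivial dilation, so the proportionality extends to time $t$. $\square$

### 5.3 Heavy tails under exponential averaging

For smooth laws, Taylor coefficients at zero can take the place of moments. This covers the Cauchy and Student families for every $\beta$.

**Proposition 4.** *Let $\nu,\nu'$ have densities $h_1,h_2$ that are real-analytic on $\mathbb R$ and positive at zero. If they agree at every step, they have the same shape.*

*Proof.* Rescale so that $h_1(0)=h_2(0)$. Expanding $h_1$ at zero continues $\widehat X(z)=\int|x|^{2z}h_1(x)\,dx$ meromorphically to $\operatorname{Re}z<0$. Its poles are at most simple and lie at $z=-k-\frac12$, $k\ge0$, with residues $h_1^{(2k)}(0)/(2k)!$.

Let $p=2k+1$. As $v\to0$, $\mathbb P(V_p\le v)\sim C\,h_1(0)^pv^{p/2}$, where $C$ depends only on $p$ and $\beta$. The same asymptotic holds for $V_p'$. Thus $\widehat V_p$ and $\widehat{V_p'}$ are analytic for $-p/2<\operatorname{Re}z<0$. Both diverge as $z\downarrow-p/2$, and their ratio tends to $1$.

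Lemma 3(i), with $\delta=-\frac12$, gives $\widehat{V_p'}\widehat X=\widehat V_p\widehat{X'}$ on the imaginary axis, and hence throughout this strip. Letting $z\downarrow-p/2$ shows that $\widehat X$ and $\widehat{X'}$ have the same residue there.

The even parts of $h_1$ and $h_2$ therefore have the same Taylor series, so they coincide. Lemma 3(ii) finishes the proof. $\square$

### 5.4 Can a heterogeneous layer look homogeneous?

A measured histogram pools the coordinates of a layer. Its expectation is the average of their update distributions, whatever the dependence between coordinates.

**Proposition 5.** *Let $\beta=1$, and let $\nu,\nu_1,\dots,\nu_N$ have no atom at zero. Suppose that at every step the average of the update distributions of $\nu_1,\dots,\nu_N$ equals the update distribution of $\nu$. Then $|g|$ has the same shape under every $\nu_c$ as under $\nu$.*

*Proof.* Let $w_c$ be the function $w$ of Section 4.3 for $\nu_c$. By (12), the average of the $w_c$ is $w$. If $x_0+x_1+x_2=1$, then $\sum x_i^3=1-3\sum_{i<j}x_ix_j+3x_0x_1x_2$. Applying this to $x_i=\omega_i^2$ and using (10) gives
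$$
\mathbb EU_3^6=\frac13-3\int_0^1w\,y\,dy+\frac12\int_0^1w^2dy .
$$
Hence the average of $\int w_c^2$ equals $\int w^2$, and the average of $\int(w_c-w)^2$ is zero. Now apply (9). $\square$

## 6 Concluding Remark

Adaptive normalization removes the scale of the gradient. Under the hypotheses of Theorems 1–3, it loses nothing else about the gradient law, even when only the one-dimensional distributions of the update are observed.

*Limitations.* **Exceptional parameters.** We have not removed the countable exceptional set in Theorem 1. It includes $\beta=\mu$, and we do not know whether identifiability ever fails there. **A single step.** We do not know whether one step $t\ge3$ suffices in Theorem 2, even for Gaussian gradients. **Stability.** The results concern exact distributions and give no error bounds for sampled histograms. The proof of Theorem 1, in particular, uses exponentially small transients. **Dependence in time.** We assume independence across steps, as Zhang and Liu do. Diagnosing temporal correlation, as Molybog et al. (2023) aim to do, requires a further model.
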